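# Sharp Limits on the Fisher Conditioning of Single-Hidden-Layer Networks with Monotone Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix of a neural network can be made better conditioned by changing the activation function. We determine how far this can go when the activation is monotone, for networks with $n$ Gaussian inputs, $n$ outputs and one hidden layer of $p$ units. If each unit's outgoing weight vector is at least as long as its incoming one, then every choice of weights and monotone activations gives a condition number of at least $(4-o(1))\log^2(p/n)$ as $p/n\to\infty$. For monotone activations with unimodal slope, such as ReLU and tanh, the bound $(2-o(1))\log(p/n)$ holds for arbitrary weights. When $\log p=o(n)$, centered ReLU and tanh units with a high fixed threshold attain these two bounds. For square random networks, we solve the problem posed by Pennington and Worah of minimizing their conditioning measure over monotone activations. The minimum is $1.1875\ldots$, and the minimizer is a rectifier. The proof yields the optimal form of Talagrand's $L^1$–$L^2$ inequality for Gaussian measure.

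## 1 Introduction

Near a parameter value that fits the data exactly, the squared loss of a neural network is governed by the Fisher information matrix. Its condition number sets the worst-case local rate of gradient descent. It is therefore useful to know which design choices lower this number, and what no design choice can achieve.

Pennington and Worah [1] computed the limiting Fisher spectrum of a square single-hidden-layer network with Gaussian weights and data, and proposed tuning it through the nonlinearity. They measured conditioning by the moment ratio $m_2/m_1^2$ and showed that a quadratic activation gives the smallest value, $21/19$. Since a quadratic may be impractical, they asked for the optimum under constraints such as monotonicity and saturation.

Later work has mostly analyzed particular designs. It shows that the top Fisher eigenvalue of a random network grows with the width [2], bounds the Gauss–Newton condition number of linear and ReLU-type networks [3], and estimates the conditioning of certain deterministic feature families [4]. Gating [5] and centering the activation [6] both improve curvature. Closest to the question of [1], Wang and Bento [7] optimized the activation of a random features model. They found that, for given low-order Gaussian moments, quadratics minimize $\mathbb E f'^2$ and clipped linear functions minimize $\mathbb E|f'|$. We know of no earlier solution of the monotone problem, and of no sharp lower bound that holds simultaneously over weights and monotone activations.

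Monotonicity matters because a monotone unit is always correlated with a linear function of the input. There are only $n$ independent linear functions, so in a wide layer these correlations accumulate. A unit can reduce its correlation by responding only to rare inputs, an idea familiar from theories of sparse coding [8, 9]. Such a unit, however, is very sensitive to the length of its incoming weight vector.

We quantify this trade-off. At large width it gives polylogarithmic lower bounds on the condition number, together with networks that match their leading constants. In the square setting of [1] it leads to a free boundary problem, whose solution gives the best monotone activation.

## 2 Preliminaries

### 2.1 Notation and problem statement

Let $n\ge2$ and consider
$$\hat Y(X)=\sum_{a=1}^p u_a f_a(w_a\cdot X),\qquad u_a,w_a\in\mathbb R^n,\quad w_a\neq0 .$$
Unless stated otherwise, $X\sim\mathcal N(0,I_n)$. The activations $f_a$ are locally absolutely continuous. They may differ between units, so they can absorb fixed gains and biases.

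For squared loss, the Fisher matrix $H$ of the $2pn$ weights is given by the quadratic form
$$(\dot u,\dot w)\mapsto\mathbb E\Big|\sum_aV_a\Big|^2,\qquad V_a=\dot u_af_a(w_a\cdot X)+u_af_a'(w_a\cdot X)\,\dot w_a\cdot X. \tag{1}$$
We assume that its entries are finite. Its condition number is $\kappa=\lambda_{\max}(H)/\lambda_{\min}(H)$, with $\kappa=\infty$ if $H$ is singular. These are the extreme eigenvalues of the finite matrix, including any outliers. We ask how small $\kappa$ can be at a given width ratio $\alpha=p/n$.

An activation has *unimodal slope* if, for some $m\in[-\infty,\infty]$, a version of $|f'|$ is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. ReLU, leaky ReLU, softplus, ELU, tanh and erf all qualify, with any gain and bias.

### 2.2 Hermite expansion and the noise operator

Let $\gamma$ be standard Gaussian measure, with density $\phi$ and distribution function $\Phi$ in one dimension. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ norms. Let $h_k$ be the orthonormal Hermite polynomials and $\Pi_K$ the projection onto degrees at most $K$.

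The operator $N=-\Delta+x\cdot\nabla$ multiplies the degree-$k$ part of a function by $k$. For $0<\rho<1$, the noise operator $P_\rho=\rho^N$ has a strictly positive kernel. We use two published results.

**Hypercontractivity** [10]. For $0<q<1$, we have $\|P_{\sqrt q}\psi\|\le\|\psi\|_{1+q}$. With Hölder's inequality this gives the standard consequence
$$\|\Pi_K\psi\|^2\le q^{-K}\gamma(A)^{1-2q}\|\psi\|^2\qquad\text{if }\psi\text{ vanishes outside }A. \tag{2}$$

**Borell's inequality** [11]. For $A,B\subset\mathbb R^d$, the quantity $\langle1_A,P_\rho1_B\rangle$ does not decrease when $A,B$ are replaced by right half-lines in $\mathbb R$ of the same Gaussian measures. If both measures lie in $(0,1)$, equality forces $A$ and $B$ to be parallel half-spaces up to null sets [12].

### 2.3 Block structure of the Fisher

We group the parameters by hidden unit. Fix a unit and drop its index. Let $\sigma$ be the standard deviation of $w\cdot X$, and put
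$$z=w\cdot X/\sigma,\qquad F(z)=f(\sigma z),\qquad s=|u|/|w|,$$
$$\eta=\mathbb EF^2,\quad\eta'=\mathbb EF'^2,\quad\zeta=(\mathbb E\,zF)^2,\quad\beta=\mathbb E\,zFF',\quad\theta=\mathbb E\,z^2F'^2 .$$
For Gaussian inputs $\zeta=(\mathbb EF')^2$, and $\eta,\eta',\zeta$ are the constants of [1].

We may assume $u\ne0$, since otherwise $H$ is singular. Write $\hat u=u/|u|$ and $\dot w=r\,w/|w|+v$ with $v\perp w$. Then
$$V=\dot u\,F(z)+sr\,\hat u\,zF'(z)+s\,\hat u\,F'(z)\,v\cdot X. \tag{3}$$
The variable $v\cdot X$ is independent of $z$. The diagonal block of the unit therefore has the eigenvalues $\eta$ and $s^2\eta'$, each $n-1$ times, together with the two eigenvalues of
$$M=\begin{pmatrix}\eta&s\beta\\ s\beta&s^2\theta\end{pmatrix}. \tag{4}$$

**Proposition 1.** *Suppose $\kappa<\infty$. Every unit satisfies*
$$\sqrt\kappa\ge2s|\beta|/\eta,\qquad\kappa\ge s^2\theta/\eta,\qquad\kappa\ge\theta/\eta', \tag{5}$$
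*and some unit satisfies*
$$(\mathbb EF)^2+\zeta\le2\kappa\eta/\alpha. \tag{6}$$
*Apart from the last inequality in (5), these statements hold for any centered input with a density and finite covariance.*

*Proof.* For any such input, $M$ is the compression of $H$ to the directions $\dot u=\hat u$ and $\dot w=w/|w|$. If its eigenvalues are $\lambda_-\le\lambda_+$, then
$$s^2\beta^2=(\lambda_+-\eta)(\eta-\lambda_-)\le\lambda_+\cdot\frac{\eta^2}{4\lambda_-}\le\frac{\kappa\eta^2}{4}.$$
The other two bounds in (5) are ratios of Rayleigh quotients.

The Gram matrix of the functions $y_a=f_a(w_a\cdot X)$ is also a compression of $H$. Hence $\sum_a\langle y_a,e\rangle^2\le\lambda_{\max}$ for each unit vector $e\in L^2$. Sum this over an orthonormal basis of the $(n+1)$-dimensional space of affine functions. For some $a$, the projection of $y_a$ onto that space has squared norm at most $(n+1)\lambda_{\max}/p\le2\kappa\eta/\alpha$. Since $1$ and $z$ are orthonormal affine functions, (6) follows. ∎

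### 2.4 An Illustrative Example: The Shifted ReLU

Take $|u_a|=|w_a|=1$ and one nonconstant monotone activation for all units. Then $\zeta>0$, and (6) gives $\kappa\ge\alpha\zeta/(2\eta)$. If the activation is held fixed, the condition number thus grows at least linearly with $\alpha$.

To make $\zeta/\eta$ small, take $F(z)=(z-t)_+-\mathbb E(z-t)_+$ with $t$ large, and let $S=1-\Phi(t)$. Conditionally on $z>t$, the variable $t(z-t)$ has density proportional to $e^{-x-x^2/2t^2}$ on $x>0$. Its moments converge to those of a unit exponential, so
$$\eta\sim2S/t^2,\qquad\eta'=S,\qquad\beta\sim S,\qquad\theta\sim t^2S. \tag{7}$$
The matrix $M/\eta$ has trace $\sim t^4/2$ and determinant $\sim t^4/4$. After division by $\eta$, the eigenvalues of the block are therefore asymptotic to $\tfrac12$, $1$, $t^2/2$ and $t^4/2$. The block has condition number $\sim t^4$, while $\zeta/\eta\sim t^2S/2$ falls to $1/\alpha$ at $t^2\sim2\log\alpha$. This suggests the value $4\log^2\alpha$, which the next section confirms.

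## 3 The condition number of $H$

### 3.1 Main Result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $\alpha\ge3$, all weights and all monotone activations $f_1,\dots,f_p$, with standard Gaussian inputs.*

*(a) If $|u_a|\ge|w_a|$ for every $a$, then*
$$\sqrt\kappa\ \ge\ 2\log\alpha-C\log\log\alpha .$$

*(b) If every $f_a$ has unimodal slope, then, with no condition on the weights,*
$$\kappa\ \ge\ 2\log\alpha-C\log\log\alpha .$$

*Under the hypothesis of (a), the bound $\sqrt\kappa\ge\log\alpha-C\log\log\alpha$ holds for every input with a symmetric log-concave density.*

Both leading constants for Gaussian inputs are optimal.

**Theorem 2.** *Let $\alpha\to\infty$ and $\log p=o(n)$, with standard Gaussian inputs. Draw all $w_a$ and $\hat u_a$ independently and uniformly from the unit sphere. There are deterministic $t,\omega,s>0$, depending on $n$ and $p$, with $t^2=(2+o(1))\log\alpha$, such that the following hold with probability tending to one.*

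*(a) If $u_a=\hat u_a$ and every activation is $(x-t)_+$ minus its Gaussian mean, then $\kappa=(4+o(1))\log^2\alpha$.*

*(b) If $u_a=s\hat u_a$ and every activation is $\tanh(\omega(x-t))$ minus its Gaussian mean, then $\kappa=(2+o(1))\log\alpha$.*

**Remark 1.** The case $|u_a|=|w_a|$ corresponds to the normalization of [1], where both layers have the same variance. Theorem 1(b) does not depend on normalization. Giving each vector $u_a$ and $w_a$ its own learning rate amounts to rescaling those vectors and $f_a$, so the bound still applies.

**Remark 2.** Theorem 1 remains valid when biases are trained, because $H$ is then a principal submatrix of the Fisher. In Theorem 2 the threshold and the centering are fixed parts of the activation.

The proofs are in the Supplementary Material. For Theorem 1, we show that a monotone unit satisfying (6) is concentrated in the tails of the input distribution, and then apply (5). For Theorem 2, we show that the same concentration makes $H$ block diagonal up to a factor $1+o(1)$.

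### 3.2 Features of the optimal networks

In Theorem 2, a fraction $\alpha^{-1+o(1)}$ of the units is above threshold on average. Up to a factor $\alpha^{o(1)}$, the number of active units thus equals the input dimension. Thresholds of order $\sqrt{\log p}$ have been used before to reduce the cost of training [13].

The hypotheses of Theorem 1 cannot simply be dropped.

**Proposition 2.** *In the setting of Theorem 2, the following hold with probability tending to one.*

*(i) Suppose $p\le n^c$ for a fixed $c>1$, and fix an integer $k>2c+4$. The non-monotone activation $h_k$, with $u_a=\hat u_a$, gives $\kappa=O(1)$.*

*(ii) A suitable monotone activation with two steep steps, with suitably rescaled $u_a$, gives $\kappa=1+o(1)$.*

## 4 The best monotone activation for a square network

### 4.1 A sharp variance inequality

When $p=n$, the limiting spectrum found in [1] depends on a centered activation only through $\eta$, $\eta'$ and $\zeta$. Monotonicity limits how large $\eta$ can be, given the other two, and we now determine this limit exactly.

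Let $1_t$ denote multiplication by the indicator of $(t,\infty)$, and set
$$A_t=1_t(2+N)^{-1}1_t,\qquad\nu(t)=1/\|A_t\|_{\rm op}.$$
On $L^2((t,\infty),\gamma)$, this operator is compact and positive definite. Its kernel is strictly positive because $(2+N)^{-1}=\int_0^1\rho P_\rho\,d\rho$. By the Perron–Frobenius theorem [14, Theorem XIII.43], its top eigenvalue is simple and has a strictly positive eigenfunction. By orthogonality, no other eigenvalue has a nonnegative eigenfunction.

Define $r_t$ by taking $r_t''$ to be this eigenfunction, with
$$r_t'=0\ \text{ on }(-\infty,t],\qquad\mathbb Er_t=0,\qquad\mathbb Er_t'=1.$$
Thus $r_t$ is a rectifier: it is constant up to $t$, and increasing and convex afterwards. To the right of $t$, the function $r_t''$ solves Hermite's equation $v''-xv'+(\nu(t)-2)v=0$.

**Theorem 3.** *The map $t\mapsto\mathbb Er_t'^2$ is an increasing bijection from $\mathbb R$ onto $(1,\infty)$. Define $\Psi(1)=1$ and $\Psi(\mathbb Er_t'^2)=\mathbb Er_t^2$. Then, in every dimension $d$, each $f$ in the Sobolev space $H^1(\mathbb R^d,\gamma)$ satisfies*
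$$\operatorname{Var}f\le\sum_{i:\ \partial_if\neq0}\|\partial_if\|_1^2\ \Psi\!\left(\frac{\|\partial_if\|_2^2}{\|\partial_if\|_1^2}\right). \tag{8}$$
*For $d=1$, equality holds exactly when $f$ is affine or of the form $a\,r_t(\pm x)+b$. In particular, nonzero centered monotone activations satisfy $\eta\le\zeta\,\Psi(\eta'/\zeta)$.*

**Remark 3.** The Gaussian form of Talagrand's inequality [15] is (8) with $\Psi(y)$ replaced by $Cy/(1+\frac12\log y)$. Cordero-Erausquin and Ledoux [16] prove it with $C=4$. Theorem 3 identifies the pointwise smallest function for which (8) holds. The proof uses rearrangement followed by a free boundary problem, a strategy that Carlen and Loss [17] used for Nash's inequality.

### 4.2 Minimizing the moment ratio

For square networks with Gaussian weights and data, [1, eqn. (27)] gives the limiting moment ratio
$$R(f)=\frac{m_2}{m_1^2}=\frac{2(\eta^2+\eta'^2+4\zeta^2)}{(\eta+\eta')^2}.$$
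The next theorem solves the constrained problem posed in [1, eqn. (29)].

**Theorem 4.** *Among nonzero monotone $f\in H^1(\mathbb R,\gamma)$ with zero Gaussian mean, $R$ has a minimizer that is unique up to scaling and reflection. It is one of the rectifiers $r_t$, and the minimum $R_*$ satisfies*
$$1.1875<R_*<1.1876 .$$
*If $f$ must also be bounded, the infimum is still $R_*$ but is not attained. A value below $1.1876$ is achieved by centering*
$$f_3(x)=\tfrac13(x-\tau)_+^2(x+2\tau), \tag{9}$$
*where $\tau=0.638833\ldots$ is the positive root of $\tau^3\Phi(\tau)=(1-\tau^2)\phi(\tau)$.*

Table 1: Centered activations scaled to $\eta=1$. The constants in all rows but the fourth are from [1].

| Activation | Monotone | $\eta'$ | $\zeta$ | $R$ |
|---|---|---|---|---|
| linear | yes | 1 | 1 | 3 |
| erf | yes | 1.226 | 0.914 | 2.36 |
| ReLU | yes | 1.467 | 0.733 | 1.74 |
| cubic rectifier (9) | yes | 2.186 | 0.249 | 1.188 |
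| optimal quadratic | no | 1.923 | 0.077 | 1.105 |

## 5 Conclusions

For Gaussian inputs and unit-norm weights, a fixed monotone activation gives a Fisher condition number that grows at least linearly in the width ratio $\alpha$. As long as $\log p=o(n)$, tuning can reduce this to $(4+o(1))\log^2\alpha$ when the two layers have equal norms. It can reach $(2+o(1))\log\alpha$ when the norms are free and the slope is unimodal. Neither value can be improved within its class. Rectifiers are optimal among monotone activations both in the first of these problems and in the moment problem of [1].

These results concern the population Fisher at a single point of parameter space. Whether the optimal networks remain well conditioned during training is an open question.

---

# Supplementary Material

## 1 Lower bounds

This section proves Theorem 1. Put $\ell=\log\alpha$. All implied constants are absolute. By enlarging $C$, we may assume that $\alpha$ exceeds any fixed constant. We may also assume $\kappa\le4\ell^2$, since otherwise every claim holds.

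Set $\delta=8\ell^2/\alpha$ and choose a unit satisfying (6). The ratios in (5) and (6) do not change when $F$ is multiplied by a nonzero constant. We may therefore take $F$ nondecreasing, with
$$\eta=1,\qquad(\mathbb EF)^2+(\mathbb E\,zF)^2\le\delta. \tag{S1}$$
Write $g=F'\ge0$ and $S(y)=\mathbb P(z>|y|)$. Define $t>0$ by $S(t)=\delta\ell$. In the Gaussian case $S(t)\asymp e^{-t^2/2}/t$, so
$$t^2=2\ell-O(\log\ell). \tag{S2}$$

### 1.1 Monotone activations

We prove (a) and its log-concave extension together. By Prékopa's theorem, marginals and tail functions of log-concave densities are log-concave. Hence $z$ has a symmetric log-concave density $\varrho$, and $\Lambda(y)=-\log(2S(y))$ is convex on $y\ge0$, with $\Lambda(0)=0$.

It follows that $y\Lambda'(y)=y\varrho(y)/S(y)$ is nondecreasing and at least $\Lambda(y)$. In the Gaussian case it is also at least $y^2$. Therefore
$$t\Lambda'(t)\ge\ell-O(\log\ell)\ \text{ in general},\qquad t\Lambda'(t)\ge2\ell-O(\log\ell)\ \text{ for Gaussian inputs}. \tag{S3}$$
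Convexity also gives $\mathbb P(|z|>y+y')\le\mathbb P(|z|>y)\,\mathbb P(|z|>y')$. Integrating over $y,y'>0$ shows that $(\mathbb E|z|)^2\ge\frac12\mathbb Ez^2=\frac12$.

Let $G=F-F(0)$. By Fubini's theorem,
$$\mathbb E|G|=\int gS\,dy,\qquad\mathbb E\,zF=\int g(y)\,\mathbb E[z;\,z>|y|]\,dy\ \ge\ \mathbb E|z|\int gS\,dy .$$
So (S1) gives $\mathbb E|G|\le\sqrt{2\delta}$. Hence $|F(0)|\le3\sqrt\delta$ and $\mathbb EG^2=1+O(\sqrt\delta)\ge\frac12$.

Fubini's theorem also gives $\mathbb EG^2=\int2|G|gS\,dy$. Let $\xi$ be a random variable with density $2|G|gS/\mathbb EG^2$. By monotonicity, $|G|\le\mathbb E|G|/S(t)$ on $[-t,t]$. Thus
$$\mathbb P(|\xi|\le t)\le\frac{2(\mathbb E|G|)^2}{S(t)\,\mathbb EG^2}\le\frac8\ell .$$
Since $yG(y)\ge0$, we obtain
$$2\,\mathbb E\,zGg=\mathbb EG^2\cdot\mathbb E\big[|\xi|\,\Lambda'(|\xi|)\big]\ge\big(1-O(1/\ell)\big)\,t\Lambda'(t). \tag{S4}$$

Because $s\ge1$, (5) gives $\theta\le\kappa$. Therefore
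$$|\beta-\mathbb E\,zGg|\le|F(0)|\sqrt\theta\le3\sqrt{\delta\kappa}=O(1).$$
Finally, $\sqrt\kappa\ge2\beta$ by (5). Combining this with (S3) and (S4) proves both claims. ∎

### 1.2 Unimodal slope

Now $z$ is Gaussian. By (S1) and the Gaussian Poincaré inequality,
$$\mathbb Eg\le\sqrt\delta,\qquad\eta'\ge\operatorname{Var}F\ge\tfrac12.$$
Replacing $F(z)$ by $-F(-z)$ if necessary, assume that the mode $m$ of $g$ lies in $[0,\infty]$.

We first show that $S(m)\le4\pi\delta$. This is trivial for $m=\infty$, so let $m$ be finite. We have
$$F(z)-\mathbb EF=\int g(y)\big(1_{z>y}-\mathbb P(z>y)\big)\,dy.$$
Minkowski's inequality and the bound $S(y)\le\frac12e^{-y^2/2}$ give
$$\sqrt{\operatorname{Var}F}\le\int g\sqrt S\,dy\le\sqrt\pi\ \mathbb E\big[g(z)e^{z^2/4}\big]. \tag{S5}$$

On $[-m,m]$, the exponential is at most $e^{m^2/4}$. On each of the two remaining half-lines, $g$ is nonincreasing in $|z|$ while the exponential increases. By Chebyshev's association inequality, the conditional mean of their product there is at most the product of their conditional means. The substitution $y=m+2x$ gives
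$$\int_m^\infty e^{-y^2/4}\,dy\le2e^{m^2/4}\int_0^\infty e^{-(m+x)^2/2}\,dx,$$
that is, $\mathbb E[e^{z^2/4}\mid z>m]\le2e^{m^2/4}$. Altogether, $\mathbb E[ge^{z^2/4}]\le2e^{m^2/4}\,\mathbb Eg$. Now (S5) yields $\frac12\le4\pi\delta e^{m^2/2}$, and so $S(m)\le4\pi\delta$.

For large $\ell$, it follows that $t<m$ and $\mathbb P(t<z<m)\ge\delta\ell/2$. Since $g$ is nondecreasing below $m$, we have $g\le2\,\mathbb Eg/(\delta\ell)$ on $(-\infty,t]$. Hence
$$\mathbb E[g^2;\,z\le t]\le\frac{2(\mathbb Eg)^2}{\delta\ell}\le\frac2\ell\le\frac{4\eta'}\ell .$$
By (5) and (S2),
$$\kappa\ge\theta/\eta'\ge t^2(1-4/\ell)=2\ell-O(\log\ell).\qquad∎$$

## 2 Matching constructions

### 2.1 Decoupling the units

Let $D$ be the block-diagonal part of $H$, with one block per unit. The following lemma adapts to $H$ the combination of Hermite expansion and diagonal dominance commonly used for kernel matrices, for example in [18].

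**Lemma 1.** *Let $(w_a)$ and $(\hat u_a)$ be families of unit vectors whose Gram matrices have operator norm at most $B$. Suppose that $|w_a\cdot w_b|\le\mu\le\frac12$ for $a\ne b$. Let $u_a=s\hat u_a$, and let all units share an activation $F$ with $\mathbb EF=0$. Suppose that $K\ge3$ and*
$$\|\Pi_K\psi\|^2\le\varepsilon\|\psi\|^2\quad\text{for }\psi=F'\text{ and for all }\psi\in\operatorname{span}\{F,zF'\}. \tag{S6}$$
*Then $(1-E)D\preceq H\preceq(1+E)D$, where $E=(K+1)B(\varepsilon+\mu^{K-3})$.*

*Proof.* Let $V_a^k$ be the degree-$k$ Hermite component of $V_a$ in (3). We must compare
$$\sum_k\Big\|\sum_aV_a^k\Big\|^2\qquad\text{with}\qquad\sum_k\sum_a\|V_a^k\|^2.$$

Use the standard isometry between degree-$k$ Hermite components and symmetric $k$-tensors. It sends $h_k(w\cdot X)$ to $w^{\otimes k}$. For $v\perp w$, it sends $h_{k-1}(w\cdot X)\,v\cdot X$ to $\sqrt k\operatorname{Sym}(v\otimes w^{\otimes(k-1)})$, where $\operatorname{Sym}$ averages over permutations of the $k$ input indices. Thus, for $k\ge1$,
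$$V_a^k=\operatorname{Sym}\big(Z_a\otimes w_a^{\otimes(k-1)}\big),\qquad Z_a=c_a\otimes w_a+\sqrt k\,b\,\hat u_a\otimes v_a ,$$
where $c_a\in\mathbb R^n$ and $b\in\mathbb R$ depend on $k$, and the first index is the output index. Moreover,
$$\|V_a^k\|^2=|c_a|^2+b^2|v_a|^2,\qquad|Z_a|^2\le k\|V_a^k\|^2 .$$

*Low degrees.* For any tensors $y_a$, we have $|\sum_aw_a\otimes y_a|^2\le B\sum_a|y_a|^2$, and the same holds with $\hat u_a$ in place of $w_a$. This bounds $\|\sum_aV_a^k\|^2$ by a multiple of $\sum_a\|V_a^k\|^2$:

- For $k\ge2$ the multiple is $kB$, by factoring out one copy of $w_a$.
- For $k=1$ it is $2B$, by treating the two terms of $Z_a$ separately.
- For $k=0$ it is $B$, because $\mathbb EF=0$ makes $V_a^0$ parallel to $\hat u_a$.

Each output coordinate of the first two terms of (3) lies in $\operatorname{span}\{F,zF'\}$. The third term is orthogonal to them in every degree, and its Hermite coefficients are those of $F'$ shifted up by one degree. So (S6) gives $\sum_{k\le K}\|V_a^k\|^2\le\varepsilon\|V_a\|^2$. The degrees $k\le K$ therefore contribute a discrepancy of at most $(K+1)B\varepsilon\sum_a\|V_a\|^2$.

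*High degrees.* Let $k>K$ and $\rho_{ab}=w_a\cdot w_b$. The inner product $\langle V_a^k,V_b^k\rangle$ is an average of terms equal to either $\rho_{ab}^{k-1}\langle Z_a,Z_b\rangle$ or $\rho_{ab}^{k-2}\langle Z_aw_b,Z_bw_a\rangle$. Hence
$$|\langle V_a^k,V_b^k\rangle|\le k|\rho_{ab}|^{k-2}\|V_a^k\|\,\|V_b^k\|.$$
Since $\sum_b\rho_{ab}^2\le B$ and $\mu\le\frac12$,
$$\sum_{b\ne a}k|\rho_{ab}|^{k-2}\le kB\mu^{k-4}\le(K+1)B\mu^{K-3}.$$
These degrees therefore contribute at most $(K+1)B\mu^{K-3}\sum_a\|V_a\|^2$. ∎

### 2.2 Proof of Theorem 2

With probability tending to one, the weights satisfy the hypotheses of Lemma 1 with
$$B=36\alpha,\qquad\mu=\sqrt{6\log p/n}\to0 .$$
For the first bound, generate the weights by normalizing the rows of a $p\times n$ standard Gaussian matrix. With probability tending to one, its operator norm is at most $3\sqrt p$ and all its rows have length at least $\sqrt n/2$. For the second, take a union bound in the spherical cap estimate $\mathbb P(|w_a\cdot w_b|>\mu)\le2e^{-n\mu^2/2}$.

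With $\ell=\log\alpha$, set
$$K=3+\Big\lceil\frac{2\ell}{\log(1/\mu)}\Big\rceil,\qquad q=\frac K\ell,\qquad\varepsilon_0=\frac1{\alpha\ell^2}.$$
Then $q\to0$, $\mu^{K-3}\le\alpha^{-2}$ and $q^{-K}=\alpha^{q\log(1/q)}=\alpha^{o(1)}$. Define $t$ through $S=1-\Phi(t)$ and
$$q^{-K}S^{1-2q}=\varepsilon_0 .$$
This gives $S\le\varepsilon_0$, $S=\alpha^{-1+o(1)}$ and $t^2\sim2\ell$. By (2),
$$\|\Pi_K\psi\|^2\le\varepsilon_0\|\psi\|^2\qquad\text{for every }\psi\text{ supported in }[t,\infty). \tag{S7}$$

If (S6) holds with $\varepsilon=10\varepsilon_0$, then $E\to0$ in Lemma 1. In that case $\kappa$ is asymptotic to the condition number of a single block. It remains to check (S6) and compute the block.

*(a) ReLU.* The function $F'=1_{z>t}$ is covered by (S7). An element of $\operatorname{span}\{F,zF'\}$ has the form
$$\psi=\psi_0-c\,\mathbb E(z-t)_+,\qquad\psi_0=c(z-t)_++c'z1_{z>t}.$$
By the calculation behind (7), the cosine of the angle between $(z-t)_+$ and $z1_{z>t}$ tends to $1/\sqrt2$. For large $t$, therefore, $|c|\,\|(z-t)_+\|\le2\|\psi_0\|$. Cauchy–Schwarz then gives
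$$|c|\,\mathbb E(z-t)_+\le2\sqrt S\,\|\psi_0\|\le2\sqrt{\varepsilon_0}\,\|\psi_0\|.$$
Together with (S7), this shows $\|\Pi_K\psi\|\le3\sqrt{\varepsilon_0}\|\psi_0\|$ and $\|\psi\|\ge(1-2\sqrt{\varepsilon_0})\|\psi_0\|$. So (S6) holds. By Section 2.4 of the main text, the block has condition number $\sim t^4\sim4\ell^2$.

*(b) Tanh.* Fix $n$ and $p$, put $s^2=\eta/\eta'$, and let $\omega\to\infty$. Then $F\to2(1_{z>t}-S)$ in $L^2$. By (S7), this limit has at most a fraction $\varepsilon_0/(1-S)\le2\varepsilon_0$ of its squared norm in degrees up to $K$.

The probability measure $F'^2d\gamma/\eta'$ converges to the point mass at $t$, and its second moment converges to $t^2$. Hence $F'/\|F'\|$ and $zF'/\|zF'\|$ tend weakly to zero. Their images under the finite-rank projection $\Pi_K$ then tend to zero in norm, and their inner products with $F/\|F\|$ tend to zero.

Consequently (S6) holds for all large $\omega$, and $M/\eta\to\operatorname{diag}(1,t^2)$. The remaining eigenvalues of the block equal $\eta$. Choose $\omega=\omega(n,p)$ so large that (S6) holds and the block has condition number within $1$ of $t^2\sim2\ell$. ∎

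### 2.3 Proof of Proposition 2

For (i), the activation $F=h_k$ satisfies
$$F'=\sqrt k\,h_{k-1},\qquad zF'=kh_k+\sqrt{k(k-1)}\,h_{k-2}.$$
So (S6) holds with $K=k-3$ and $\varepsilon=0$. Then $E=O\big(n^{c-1}(\log n/n)^{(k-6)/2}\big)\to0$. The block is nonsingular, and its eigenvalues depend only on $k$.

For (ii), repeat the proof of Theorem 2(b) with the centered version of
$$\tanh(\omega(x-t))+\omega^{-1}\tanh(\omega^4(x-1)).$$
The $L^2$ limit of $F$ is unchanged. The derivatives of the two terms have squared norms of order $\omega$ and $\omega^2$, so $F'^2d\gamma/\eta'$ now concentrates at $1$. Thus $M/\eta$ tends to the identity. ∎

## 3 Variational calculus

### 3.1 Proof of Theorem 3

*Step 1: rearrangement.* Let $T=(1+N)^{-1}=\int_0^1P_\rho\,d\rho$. Expanding in Hermite polynomials gives
$$\operatorname{Var}f=\sum_i\langle\partial_if,T\partial_if\rangle. \tag{S8}$$
For $g\in L^2(\mathbb R^d,\gamma)$, let $g^*$ be the nondecreasing function on $\mathbb R$ with the same Gaussian distribution as $|g|$. Positivity of the kernel, followed by Borell's inequality for each pair of level sets, gives
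$$\langle g,Tg\rangle\le\langle|g|,T|g|\rangle\le\langle g^*,Tg^*\rangle. \tag{S9}$$
The first inequality is strict if $g$ takes both signs. When $d=1$, equality in the second forces almost every nontrivial level set to be a half-line. These sets are nested, so $|g|$ is then monotone.

It therefore suffices to study, in one dimension,
$$J_\nu(g)=\langle g,Tg\rangle-\|g\|^2/\nu\qquad\text{on}\qquad\mathcal G=\{g\in L^2(\gamma):g\ge0,\ \mathbb Eg=1\}.$$
For $\nu\ge2$, let $c_\nu=\sup_{\mathcal G}J_\nu$. Note that $c_\nu\ge J_\nu(1)>0$.

*Step 2: existence.* For every $\epsilon>0$ there is a constant $b_\epsilon$ such that
$$\langle g,Tg\rangle\le\epsilon\|g\|^2+b_\epsilon\|g\|_1^2. \tag{S10}$$
Otherwise some sequence would have $\|g_j\|=1$, $\|g_j\|_1\to0$ and $\langle g_j,Tg_j\rangle\ge\epsilon$. It would tend weakly to zero, contradicting the compactness of $T$.

By (S10), $c_\nu$ is finite and maximizing sequences are bounded. Since $\mathcal G$ is weakly closed and $J_\nu$ is weakly upper semicontinuous, a maximizer exists. By Step 1, every maximizer is monotone.

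For $\nu=2$, in terms of Hermite coefficients,
$$J_2(g)=\frac12-\sum_{k\ge2}\Big(\frac12-\frac1{k+1}\Big)g_k^2 .$$
The maximizers are therefore affine and nonnegative, so the only one is $g=1$.

For $\nu>2$, the constant is not a maximizer. Indeed, the quadratic form $J_\nu$ takes the value $\frac12-\frac1\nu>0$ on the function $x$, so it is positive on some bounded odd truncation $\psi$ of $x$. Then $1+\epsilon\psi\in\mathcal G$ for small $\epsilon$, and $J_\nu(1+\epsilon\psi)=J_\nu(1)+\epsilon^2J_\nu(\psi)$.

*Step 3: the free boundary.* Let $\nu>2$, and let $g$ be a maximizer, reflected so as to be nondecreasing. Put $U=Tg$. Differentiating along segments in $\mathcal G$ gives
$$\langle U-g/\nu,\tilde g\rangle\le c_\nu\qquad\text{for all }\tilde g\in\mathcal G,$$
with equality at $\tilde g=g$. Thus $U-g/\nu\le c_\nu$ almost everywhere, with equality where $g>0$. Equivalently,
$$g=\nu\,(U-c_\nu)_+. \tag{S11}$$
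In particular $g\in H^1(\gamma)$, so $g$ is continuous and $\{g>0\}=(t,\infty)$ for some $t\ge-\infty$.

If $t=-\infty$, then $(\nu T-1)g$ is constant, so $g$ has at most one nonconstant Hermite component. A nonnegative monotone polynomial is constant, which Step 2 excludes. Hence $t$ is finite.

The Hermite expansion gives $U'=(2+N)^{-1}g'$, while (S11) gives $g'=\nu1_tU'$. Thus $g'$ is a nonnegative eigenfunction of $A_t$ with eigenvalue $1/\nu$. It follows that $\nu=\nu(t)$ and $g=r_t'$.

*Step 4: uniqueness.* For $t<t'$, the top eigenfunction of $A_{t'}$ is a test function for $A_t$ with the same Rayleigh quotient. It vanishes on $(t,t')$, so it is not optimal for $A_t$. Hence $\nu(t)$ is strictly increasing.

The operator $(2+N)^{-1}$ is compact and $1_t$ is strongly continuous in $t$. So $A_t$ is norm continuous on $[-\infty,\infty]$, with norms $\frac12$ and $0$ at the two ends. Therefore $\nu(\cdot)$ is an increasing bijection from $\mathbb R$ onto $(2,\infty)$. By Steps 2 and 3, for every $t$ the function $r_t'$ is the unique maximizer of $J_{\nu(t)}$ up to reflection.

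*Step 5: all norms occur.* Let $g_\nu$ be the nondecreasing maximizer, and put $y(\nu)=\|g_\nu\|^2$. Then $y(2)=1$. We check three further properties.

First, $y$ is strictly increasing. For $\nu<\nu'$, add the inequalities $J_\nu(g_\nu)>J_\nu(g_{\nu'})$ and $J_{\nu'}(g_{\nu'})>J_{\nu'}(g_\nu)$. The result is $(1/\nu-1/\nu')(y(\nu')-y(\nu))>0$.

Second, $y$ is continuous. If $\nu_j\to\nu$, then $(g_{\nu_j})$ is bounded by (S10), and hence is a maximizing sequence for $J_\nu$. Every weak limit point is a maximizer. Along the corresponding subsequence both $J_\nu(g_{\nu_j})$ and $\langle g_{\nu_j},Tg_{\nu_j}\rangle$ converge to their values at that maximizer. So $y(\nu_j)\to y(\nu)$.

Third, $y$ is unbounded. We have $y(\nu)\ge c_\nu$, and $c_\nu\to\sup_{\mathcal G}\langle g,Tg\rangle$ as $\nu\to\infty$. This supremum is infinite because $\langle g,Tg\rangle\ge\frac12(\mathbb E\,zg)^2$.

These properties prove the bijection asserted in the theorem. Any $g\in\mathcal G$ has $\|g\|^2=y(\nu)$ for exactly one $\nu\ge2$, and then
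$$\langle g,Tg\rangle\le y(\nu)/\nu+c_\nu=\langle g_\nu,Tg_\nu\rangle=\Psi(\|g\|^2).$$
Equality holds only for $g_\nu$ and its reflection. With (S8), (S9) and homogeneity, this proves (8) and its equality cases. ∎

The proof also shows that
$$\Psi(y)=\min_{\nu\ge2}\,(y/\nu+c_\nu). \tag{S12}$$
Thus $\Psi$ is concave and $\Psi(y)/y\to0$ as $y\to\infty$. Since $1\le\Psi(y)\le y$, it is continuous on all of $[1,\infty)$.

### 3.2 Proof of Theorem 4

*The case $\nu=3$.* The function $\tau^3\Phi(\tau)-(1-\tau^2)\phi(\tau)$ has derivative $3\tau^2\Phi(\tau)+3\tau\phi(\tau)>0$ for $\tau>0$, and it changes sign on $(0,1)$. So $\tau$ is well defined. Let
$$g=f_3'=(x^2-\tau^2)1_{x>\tau},\qquad b=\tfrac23(1-\tau^2),\qquad L=\Phi/\phi,$$
and define
$$U(x)=\begin{cases}b\,L(x)/L(\tau),&x\le\tau,\\ b+g(x)/3,&x>\tau.\end{cases}$$
Using $L'=1+xL$, one checks that $(1+N)U=g$ on both sides of $\tau$. The one-sided derivatives at $\tau$ are $b(\tau+\phi(\tau)/\Phi(\tau))$ and $2\tau/3$. They agree by the definition of $\tau$. Since $U\in H^1(\gamma)$, it follows that $U=Tg$.

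Consequently $A_\tau g'=1_\tau U'=g'/3$, and $g'\ge0$. Therefore $\nu(\tau)=3$ and $g$ is a multiple of $r_\tau'$. For the centered version of $f_3$, Gaussian integration gives, to six decimals,
$$\begin{aligned}\sqrt\zeta&=\tau\phi(\tau)+(1-\tau^2)(1-\Phi(\tau))=0.362575,\\ \eta'&=(3\tau-\tau^3)\phi(\tau)+(3-2\tau^2+\tau^4)(1-\Phi(\tau))=1.153168,\\ \eta&=\langle g,U\rangle=\eta'/3+b\sqrt\zeta=0.527460 .\end{aligned}$$
Hence this activation has $R=1.18756\ldots<1.1876$. We also obtain $c_3=b/\sqrt\zeta<1.0884$.

*The lower bound.* By Theorem 3 and (S12), every centered monotone $f$ satisfies $\eta\le\eta'/3+c_3\zeta$. For $\lambda\ge0$, this and Cauchy–Schwarz give
$$\begin{aligned}(\eta+\eta')^2&\le\big((1-\lambda)\eta+(1+\lambda/3)\eta'+\lambda c_3\zeta\big)^2\\ &\le\Big((1-\lambda)^2+(1+\lambda/3)^2+\lambda^2c_3^2/4\Big)\big(\eta^2+\eta'^2+4\zeta^2\big).\end{aligned}$$
Taking $\lambda=24/(40+9c_3^2)$ yields
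$$R(f)\ge1+\frac8{32+9c_3^2}>1.18752 .$$

*Existence and uniqueness.* Scale $f$ so that $\zeta=1$, and write $y=\eta'$. The expression $2(\eta^2+y^2+4)/(\eta+y)^2$ is strictly decreasing in $\eta$ for $0<\eta\le y$. By Theorem 3,
$$R(f)\ge\tilde R(y):=\frac{2(\Psi(y)^2+y^2+4)}{(\Psi(y)+y)^2},$$
with equality only for the extremal functions of that theorem.

The function $\tilde R$ is continuous. It equals $3$ at $y=1$, tends to $2$ at infinity, and takes a value below $1.1876$. It therefore attains its minimum $R_*$ at some $y>1$, which corresponds to a rectifier $r_t$.

Suppose that $y_1\ne y_2$ were both minimizers. The function
$$(\eta,y)\mapsto\sqrt{2(\eta^2+y^2+4)}-\sqrt{R_*}\,(\eta+y)$$
is strictly convex and vanishes at both points $(\Psi(y_i),y_i)$. It is therefore negative at their midpoint $(\bar\eta,\bar y)$. Concavity gives $\bar\eta\le\Psi(\bar y)\le\bar y$, so $\tilde R(\bar y)<R_*$, a contradiction.

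*Saturation.* The minimizer $r_t$ is unbounded, so no bounded activation attains $R_*$. The centered truncations of $r_t$, obtained from $\min(r_t,j)$, are bounded and monotone. They converge to $r_t$ in $H^1(\gamma)$ as $j\to\infty$, so their values of $R$ tend to $R_*$. ∎
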